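# Non-parametric adaptive density estimation under limited independence: attainable rates and exact constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study mean square estimation of a multivariate density, or of a partial derivative, at a given point. The $n$ observations are identically distributed and any $k\ge2$ of them are independent. Near the point the density has a known upper bound and $\nu\ge1$ further derivatives with a concave modulus of continuity $\Delta$. Neither $\nu$ nor $\Delta$ is known.

For every $k$ and every family of such classes with bounded $\nu$, one inequality decides whether prescribed rates are attained by a single estimator. The rates are assumed to tend to zero uniformly and to be at least $n^{-1/2}$. On the Hölder scale, adaptation costs a power of $n$ for every fixed $k$, and Lepski's rates are attainable if and only if $k$ is at least of order $\ln n$.

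For two classes with regularly varying moduli of index less than one, we find the exact asymptotics of the least risk on the rougher class, given a risk bound on the smoother class whose order lies strictly between the two minimax rates. This is done for every fixed $k$ and for $k\to\infty$. For one such class and $k=2,3$, we find the exact minimax constant and show that kernel estimators are efficient among all estimators. The results remain true for martingale-difference observations.

## 1. INTRODUCTION

Estimators of a probability density function (p.d.f.) and of its derivatives are often applied to dependent data without knowledge of the smoothness. It is natural to ask how much independence is needed to adapt to the smoothness.

Vasiliev (2008) considered identically distributed martingale differences whose p.d.f. has derivatives of a known order with an unknown modulus of continuity. He stated a sharp optimality property within a class of Bartlett kernel estimators and left the case of unknown order open. The martingale property alone cannot support such results. If $\xi$ is a Gaussian vector and $X_i=\pm\xi$ with independent fair signs, then $(X_i)$ is an identically distributed martingale difference that carries no more information than one observation. Some independence must be added. Pairwise independence suffices for the usual non-adaptive rates, because the mean square error of a kernel estimator with a non-random bandwidth depends only on the laws of pairs.

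For independent observations and for white noise, adaptation is well understood. Lepski (1990) and Brown and Low (1996) showed that a logarithmic loss is unavoidable at a point. Exact constants were found by Lepski and Spokoiny (1997), Klemelä and Tsybakov (2001) and, for densities, Butucea (2001). Cai and Low (2005) treated general convex classes, and Gaïffas (2005) regularly varying moduli. For dependent data, the closest work is that of Bertin and Klutchnikoff (2017). They recover Lepski's rates when covariances between functions of arbitrarily many past and future observations decay at a stretched exponential rate.

We assume only that any $k$ observations are independent, and we compare all estimators. Our lower bounds therefore hold in every model that admits independent samples and restricts only the $k$-dimensional distributions.

Theorem 3.1 describes the attainable rates when both the order, taken from a bounded range, and the concave modulus are unknown. Theorem 3.2 gives the exact trade-off between two regular classes (Definition 2.4). In particular, the constant of the independent case persists precisely when $k$ is asymptotically at least the logarithm of a ratio of risks. Theorem 3.3 shows that for $k=2,3$ kernel estimators are asymptotically minimax on a regular class. In the classical setting linear methods can be improved, see Sacks and Strawderman (1982). The independent case $k=n$ is included for comparison, and no novelty is claimed for it.

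Several tools are borrowed. Moment bounds for the tails of $k$-wise independent sums appear in Schmidt et al. (1995). Converse bounds for bits, based on duality with polynomials, are due to Benjamini et al. (2012), Bun and Steinke (2015) and Derksen et al. (2024). Lemma 4.1 adapts an argument of O'Donnell and Zhao (2018). Our estimators use the interval form of Lepski's method, see Goldenshluger and Nemirovski (1997), and optimal recovery kernels, see Donoho and Liu (1991) and Donoho (1994). The main additional steps are a sample that misleads an arbitrary estimator at all bandwidths at once, and matching risk bounds with exact constants.

## 2. PROBLEM SETTING

Fix $x\in\mathbb R^m$ and a multi-index $a$ of order $\alpha\ge0$. We estimate $T(f)=\partial^af(x)$ from observations $X_1,\dots,X_n$ with common p.d.f. $f$. Put $q=m+2\alpha$.

Fix $M>0$ and an open ball $U$ with centre $x$ and radius $h_0\le1$, so small that $M\operatorname{vol}(U)\le1$. A *modulus* is a continuous, concave, non-decreasing function $\Delta$ on $[0,\infty)$ that vanishes only at $0$.

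**Definition 2.1.** Let $\nu\ge1$ be an integer. The class $\Sigma=\Sigma(\alpha+\nu,\Delta)$ consists of the p.d.f.'s $f$ such that $f\le M$ on $U$, $f\in C^{\alpha+\nu}(U)$, and all partial derivatives of order $\alpha+\nu$ satisfy
$$|f^{(\alpha+\nu)}(y)-f^{(\alpha+\nu)}(z)|\le\Delta(\|y-z\|),\qquad y,z\in U.$$
We write $B_\Sigma(h)=h^\nu\Delta(h)$.

**Definition 2.2.** For $2\le k\le n$, let $\mathcal P_k(f)$ be the set of laws of $(X_1,\dots,X_n)$ under which any $k$ observations are independent with p.d.f. $f$. The risk of an estimator $\hat T$ is
$$R_k(\hat T,\Sigma)=\sup_{f\in\Sigma}\ \sup_{P\in\mathcal P_k(f)}\mathsf E_P(\hat T-T(f))^2 .$$

The number $k$ may depend on $n$. Throughout,
$$l=\lfloor k/2\rfloor,\qquad \mathcal E_k(u)=\sum_{i=1}^l\frac{u^i}{i!}.$$
Note that $\mathcal E_k(u)/u$ is non-decreasing and is at least one.

**Definition 2.3.** Let $\mathfrak S$ be any family of classes with $\nu\le\nu^*$. A *family of rates* is a sequence of functions $\rho_n$ on $\mathfrak S$ with
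$$r_n:=\inf_{\mathfrak S}\rho_n\ge n^{-1/2},\qquad \sup_{\mathfrak S}\rho_n\to0.$$
It is *attainable* if some estimators $\hat T_n$ satisfy
$$\limsup_{n\to\infty}\ \sup_{\Sigma\in\mathfrak S}\rho_n^{-2}(\Sigma)R_k(\hat T_n,\Sigma)<\infty .$$

Put $h_j=2^{-j}h_0$. Let $j(\Sigma)$ be the least $j\ge0$ with $B_\Sigma(h_j)\le\rho_n(\Sigma)$, and let $J$ be the set of values of $j(\Sigma)$. For $j\in J$ define
$$\tau_j=\inf\{\rho_n(\Sigma):j(\Sigma)=j\},\qquad u_j=nh_j^q\tau_j^2 .$$

**Definition 2.4.** The class $\Sigma(\alpha+\nu,\Delta)$ is *regular* if, for some $\gamma\in[0,1)$, we have $\Delta(hu)/\Delta(h)\to u^\gamma$ as $h\to0$ for all $u>0$.

Hölder classes of non-integer smoothness are regular. So are classes whose modulus equals $\mathcal L(1+|\ln u|)^{-p}$ near zero, which is the example of Vasiliev (2008).

For a regular class put $s=\alpha+\nu$. Let $\mathcal G$ be the set of $g\in C^s(\mathbb R^m)$ with $|g^{(s)}(y)-g^{(s)}(z)|\le\|y-z\|^\gamma$ for $y\ne z$. Define
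$$\theta=\frac{2(\nu+\gamma)}{2(\nu+\gamma)+q},\qquad \omega=\sup\{\partial^ag(0):g\in\mathcal G\cap C_c^\infty,\ \|g\|_2\le1\}.$$
The proof of Lemma 5.1 shows that $\omega<\infty$. Let $h(\delta)$ solve $h^{q/2}B_\Sigma(h)=\delta$, and put
$$\Omega(\delta)=\omega B_\Sigma(h(\delta)),\qquad \delta_n=\sqrt{M/n}.$$
The function $\Omega$ increases and varies regularly at zero with index $\theta$. The ratio $\Omega(\delta)/\delta=\omega h(\delta)^{-q/2}$ decreases to zero. For $\Delta(u)=\mathcal Lu^\gamma$ we have $\Omega(\delta)=\omega\mathcal L^{1-\theta}\delta^\theta$.

We also need the function
$$I_k(t)=\int_0^t\Big(u-\sqrt{(u^2-2k)_+}\Big)du=\int_0^{k\wedge t^2/2}\operatorname{arccosh}\frac t{\sqrt{2v}}\,dv. \tag{1}$$
The second form follows by differentiation in $k$. We have $I_k(t)\le t^2/2$, with equality exactly for $t^2\le2k$, and
$$I_k(\sqrt{2k}\cosh z)=k\Big(z+\frac{1+e^{-2z}}2\Big)\quad(z\ge0),\qquad tI_k'(t)\ge t^2\wedge k. \tag{2}$$

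The letters $c,C$ denote positive constants that do not depend on $n$ or $j$. All statements in the proofs are for sufficiently large $n$.

## 3. ATTAINABLE MEAN SQUARE ERRORS

**Theorem 3.1.** Let $2\le k=k_n\le n$. A family of rates is attainable if and only if, for some $A\ge1$ and all large $n$,
$$\sum_{j\in J}\frac{\tau_j^2}{\mathcal E_k(Anh_j^q\tau_j^2)}\le Ar_n^2. \tag{3}$$

Thus the smallest prescribed risk is a budget, and every bandwidth in use consumes a part of it.

For $b>1$ let $\mathcal H_b$ be the Hölder class with $\nu=\lceil b\rceil-1$ and $\Delta(u)=u^{b-\nu}$. Put $\theta(b)=2b/(2b+q)$.

**Corollary 3.1.** Let $1<b_1<b_0$ and $\theta_i=\theta(b_i)$.

1°. Lepski's rates $\rho_n^2(\mathcal H_b)=(\ln n/n)^{\theta(b)}$, $b\in[b_1,b_0]$, are attainable if and only if $\liminf k/\ln n>0$.

2°. Among estimators with risk $O(n^{-\theta_0})$ on $\mathcal H_{b_0}$, the best order of the risk on $\mathcal H_{b_1}$ is $(p_n/n)^{\theta_1}$, where
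$$p_n=\min_{1\le i\le l}\ i\,n^{(\theta_0-\theta_1)/(i-\theta_1)}.$$

3°. Let $k\ge4$ be fixed and $1\le\Lambda_n=n^{o(1)}$. Put $\rho_n^2(\mathcal H_{b_0})=n^{-\theta_0}$ and, for $b\in[b_1,b_0)$,
$$\rho_n^2(\mathcal H_b)=\Big(n^{-1}\big(\Lambda_nn^{\theta_0-\theta(b)}\big)^{1/(l-\theta(b))}\Big)^{\theta(b)}.$$
These rates are attainable if and only if $\ln n=O(\Lambda_n)$.

*Proof.* The $j$-th term of (3) is the supremum of $\rho_n^2/\mathcal E_k(Anh_j^q\rho_n^2)$ over the classes with $j(\Sigma)=j$. If $\rho_n^2(\mathcal H_b)=(p/n)^{\theta(b)}$, then $nh_j^q\rho_n^2\asymp p$. Also,
$$\max_{1\le i\le l}(u/i)^i\le\mathcal E_k(u)\le\max_{1\le i\le l}(2eu/i)^i.$$

In 1° there are $O(\ln n)$ terms. If $k\ge c\ln n$, a large $A$ makes all denominators exceed $n$. If $k=o(\ln n)$ along a subsequence, the denominators are $n^{o(1)}$ and the term of $\mathcal H_{b_1}$ violates (3).

In 2°, condition (3) says, up to a change of $A$, that $(Ap/i)^i\ge p^{\theta_1}n^{\theta_0-\theta_1}$ for some $i\le l$. This means $p\ge cp_n$.

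In 3°, every $b<b_0$ gives a term of order $r_n^2/\Lambda_n$. The bandwidths $\rho_n^{1/b}=n^{-(l-\theta_0+o(1))/(2b(l-1)+lq)}$ cover a number of dyadic scales of order $\ln n$. ∎

We turn to exact constants. Let $\Sigma_0,\Sigma_1$ be regular classes with $B_{\Sigma_0}(h)=o(B_{\Sigma_1}(h))$ as $h\to0$. The symbols $\theta,\Omega,h(\cdot)$ refer to $\Sigma_1$, and $\Omega_0$ refers to $\Sigma_0$. Suppose that
$$r_n/\Omega_0(\delta_n)\to\infty,\qquad r_n/\Omega(\delta_n)\to0, \tag{4}$$
and put
$$V_n=\inf\{R_k(\hat T,\Sigma_1):\ R_k(\hat T,\Sigma_0)\le r_n^2\}.$$
Let $t_n>2$ solve
$$\Omega^2(t\delta_n)=r_n^2\Phi(t),\qquad \Phi(t)=\begin{cases}t^{2l}/l!,&k\text{ fixed},\\ \exp I_{2l}(t),&k\to\infty.\end{cases} \tag{5}$$
Since $\Phi(t)/t^2$ is non-decreasing for $t\ge2$, the root exists and is unique for large $n$. By (4), $t_n\to\infty$.

**Theorem 3.2.** For regular classes $\Sigma_0,\Sigma_1$ as above and $r_n$ satisfying (4), the following assertions hold.

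1°. If $k\ge2$ is fixed, then
$$V_n\sim\Big(1-\frac\theta l\Big)^2\Big(\frac\theta l\Big)^{2\theta/(l-\theta)}\Omega^2(t_n\delta_n).$$

2°. If $k\to\infty$ at any speed, then $V_n\sim\Omega^2(t_n\delta_n)$.

3°. Let $L_n=\ln(\Omega^2(\delta_n)/r_n^2)$ and $k/L_n\to\kappa\in(0,\infty]$. Then
$$V_n\sim\Gamma(\kappa)^\theta\,\Omega^2\big(\delta_n\sqrt{2L_n}\big).$$
Here $\Gamma(\kappa)=1$ for $\kappa\ge1$, which includes independent samples. For $\kappa<1$ we have $\Gamma(\kappa)=\kappa\cosh^2z>1$, where $z>0$ solves $z+(1+e^{-2z})/2=1/\kappa$.

Assertion 3° follows from 2°. Indeed, (5) gives $I_{2l}(t_n)=L_n+O(\ln t_n)$, and $\ln t_n=o(I_{2l}(t_n))$ by (2). Since $I_{Lk}(t\sqrt L)=LI_k(t)$, the ratio $t_n/\sqrt{L_n}$ tends to the root of $I_\kappa(t)=1$, which is $\sqrt{2\Gamma(\kappa)}$.

**Theorem 3.3.** If $\Sigma$ is regular and $k\in\{2,3\}$, then
$$\inf_{\hat T}R_k(\hat T,\Sigma)\sim\theta^\theta(1-\theta)^{1-\theta}\Omega^2(\delta_n).$$
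The same holds for the infimum over kernel estimators with non-random kernel and bandwidth.

**Proposition 3.1.** Theorems 3.1–3.3 remain true if the supremum in $R_k$ is restricted to martingale-difference samples. Theorem 3.1 remains true if it is restricted to segments of strictly stationary, $k$-wise independent martingale-difference sequences.

For the proofs of the exact results we fix the following notation.

- In Theorem 3.2, 1°: $\vartheta=\theta/l$ and $t=\vartheta^{1/(l-\theta)}t_n$.
- In Theorem 3.2, 2°: $\vartheta=0$ and $t=t_n$.
- In Theorem 3.3: $t=\sqrt{\theta/(1-\theta)}$.

In all cases put $h=h(t\delta_n)$ and $d=\Omega(t\delta_n)$. By regular variation, Theorem 3.2 asserts that $\sqrt{V_n}\sim(1-\vartheta)d$, and Theorem 3.3 asserts that the minimax risk is equivalent to $d^2/(1+t^2)=(1-\theta)d^2$. Equation (5) becomes
$$r_nt^l/\sqrt{l!}\sim\vartheta d\quad(k\text{ fixed}),\qquad r_n^2e^{I_{2l}(t)}=d^2\quad(k\to\infty). \tag{6}$$
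Moreover,
$$h\le n^{-c},\qquad nh^m\ge n^c,\qquad k\wedge t^2=O(\ln n). \tag{7}$$
The first bound is clear for fixed $t$. Otherwise it follows from $\omega\delta_nh^{-q/2}=d/t\ge cr_n\ge n^{-1/2+c}$. The second follows from $nh^q=Mt^2(\omega/d)^2$ and $d\le Ch$. The third follows from (6), since $I_{2l}(t)\ge(t^2/2)\wedge2l$.

## 4. LOWER BOUNDS

We write $P\pi$ for the integral of $\pi$ with respect to $P$.

### 4.1 Duality and sequences of signs

Consider measures on a finite subset of a Euclidean space. Call a polynomial *admissible* if it has degree at most $k$ and is non-negative on this set. Farkas' lemma gives the following principle.

**(F)** A signed measure that is non-negative on all admissible polynomials has the same moments up to order $k$ as some non-negative measure. In particular, let $P_0,Q$ be probabilities with $pQ\pi\le P_0\pi$ for all admissible $\pi$. Then some probability $P\ge pQ$ has the same moments up to order $k$ as $P_0$.

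Let $Q_\epsilon$ be the law of $N$ independent signs with mean $\epsilon$.

**Lemma 4.1.** For $0<\epsilon<1$ there is a law $P$ on $\{-1,1\}^N$, uniform on every set of at most $k$ coordinates, such that
$$P\varphi\ge\frac1{8(1+\mathcal E_k(81N\epsilon^2))}$$
whenever $0\le\varphi\le1$ and $Q_\epsilon\varphi\ge1/2$.

*Proof.* Put $u=N\epsilon^2$. If $u\le l/2$, take $P=Q_0$. The Cauchy–Schwarz inequality gives $1/4\le(1+\epsilon^2)^NP\varphi\le e^uP\varphi$. Markov's inequality for a Poisson variable with mean $u$ gives $e^u\le2(1+\mathcal E_k(u))$.

Let $u>l/2$, and put $Q=(Q_\epsilon+Q_{-\epsilon})/2$. A polynomial of degree at most $k$ on the uniform cube satisfies $\|\pi\|_2\le e^k\|\pi\|_1$, see O'Donnell (2014), Theorem 9.22. Products of an odd number of coordinates have mean zero under $Q$. Hence, for admissible $\pi$,
$$Q\pi\le\|\pi\|_2\Big(\sum_{i=0}^l\binom N{2i}\epsilon^{4i}\Big)^{1/2}\le e^{3l}\sum_{i=0}^l\frac{u^i}{i!}\,Q_0\pi .$$
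As $2u>l$, the last sum is at most $(l+1)(2u)^l/l!\le(4u)^l/l!$. Thus $Q\pi\le\mathcal E_k(81u)Q_0\pi$. Now (F) gives $P\ge Q/\mathcal E_k(81u)$, and $Q\varphi\ge1/4$. ∎

### 4.2 Necessity of condition (3)

Suppose that $R_k(\hat T,\Sigma)\le\Lambda^2\rho_n^2(\Sigma)$ for all $\Sigma\in\mathfrak S$. Let $f_0$ be a p.d.f. equal to $M/2$ on $U$. It belongs to every class, so the risk at $f_0$ is at most $\Lambda^2r_n^2$. Fix a large integer $j_0$, and put $\bar h_j=2^{j_0}h_j$ for $j>j_0$.

*Step 1: labels.* Let $X$ have p.d.f. $f_0$. We construct a smooth function $\psi$, supported in the unit ball and with $\partial^a\psi(0)>0$, and variables $\zeta_j\in\{0,\pm1\}$, $j>j_0$, with three properties:

(i) given $(\zeta_i)_{i<j}$ and $|\zeta_j|$, the variable $\zeta_j$ is symmetric;

(ii) $\mathsf E(\zeta_j\mid X)=\psi_j(X)$, where $\psi_j(y)=\psi((y-x)/\bar h_j)$;

(iii) $w_j:=\mathsf P(\zeta_j\ne0)\le C\bar h_j^m$.

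If $\alpha\ge1$, take $\psi$ with $\int\psi=0$ and $|\psi(y)|\le\|y\|/2$. Then $\sum_j|\psi_j|\le1$. Given $X$, select at most one index, choosing $j$ with probability $|\psi_j(X)|$. Put $\zeta_j=\operatorname{sign}\psi_j(X)$ for that index and set the other labels to zero.

If $\alpha=0$, let $W$ be independent of $X$, with a smooth density supported in $[1,2]$. The variable $V=(W\|X-x\|)^m$ has constant density on $[0,h_0^m]$. Put $\zeta_j=1$ if $V\le\bar h_j^m/2$, $\zeta_j=-1$ if $\bar h_j^m/2<V\le\bar h_j^m$, and $\zeta_j=0$ otherwise. Then (ii) holds with
$$\psi(y)=2\mathsf P(W\|y\|\le2^{-1/m})-\mathsf P(W\|y\|\le1),$$
which equals one near zero.

In both cases $\mathsf E\zeta_j=0$, and the earlier labels are constant on $\{\zeta_j\ne0\}$. This proves (i). Property (iii) is clear.

*Step 2: alternatives.* Let $J'=\{j\in J:j>j_0\}$. For $j\in J'$ choose a class $\Sigma^j$ with $j(\Sigma^j)=j$ and $\rho_n(\Sigma^j)\le2\tau_j$. Define $f_j=f_0(1+\epsilon_j\psi_j)$, where $\epsilon_j$ is determined by
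$$T(f_j)-T(f_0)=8\Lambda\tau_j.$$
Then $\epsilon_j=C\tau_j\bar h_j^\alpha\to0$ uniformly in $j$.

Let $\nu,\Delta,B$ refer to $\Sigma^j$. Over a distance $u$ in $U$, the derivatives of $f_j$ of order $\alpha+\nu$ change by at most $C_0\tau_j\bar h_j^{-\nu}(1\wedge u/\bar h_j)$, where $C_0$ does not depend on $j_0$. On the other hand,
$$\Delta(u)\ge\Delta(\bar h_j)(1\wedge u/\bar h_j),\qquad B(\bar h_j)\ge2^{j_0-1}B(h_{j-1})>2^{j_0-1}\tau_j.$$
So $f_j\in\Sigma^j$ once $2^{j_0-1}\ge C_0$.

Put $E_j=\{|\hat T-T(f_0)|\ge4\Lambda\tau_j\}$. By Chebyshev's inequality, $E_j$ has probability at least $3/4$ under every law in $\mathcal P_k(f_j)$, and at most $1/16$ under every law in $\mathcal P_k(f_0)$. For the two independent samples, the Cauchy–Schwarz inequality then gives $9\le(1+w_j\epsilon_j^2)^n\le e^{Cu_j}$. Therefore $u_j\ge c$ on $J'$. In particular, $J'$ is finite and $nh_j^m\ge1$ on it.

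*Step 3: one sample for all scales.* Let $\mathbf s_j$, $j\in J'$, be mutually independent infinite sequences of signs. We generate the labels of $n$ observations level by level, in increasing order of $j\in J'$.

At level $j$, each observation independently draws $|\zeta_j|$ from its conditional law given that observation's earlier labels. The observations with $|\zeta_j|=1$ then receive, in order, the successive terms of $\mathbf s_j$. After the last level, each $X_i$ is drawn independently from the conditional law of $X$ given its labels.

Put $N_j=\lceil4nw_j\rceil$. Let the first $N_j$ terms of $\mathbf s_j$ have the law of Lemma 4.1 with $\epsilon=\epsilon_j$, and let the other terms be independent fair signs. Call the resulting law $P$. Let $P^j$ be obtained by replacing the single sequence $\mathbf s_j$ with independent signs of mean $\epsilon_j$.

At any level, condition on all earlier levels and on the absolute values at that level. Any $k$ observations then use distinct, fixed positions of a sign sequence that is independent of the conditioning. Induction over the levels and (i) show that $P\in\mathcal P_k(f_0)$. Likewise, under $P^j$ any $k$ observations are independent, and the law of each, with its labels, is multiplied by $1+\epsilon_j\zeta_j$. By (ii), $P^j\in\mathcal P_k(f_j)$.

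The number $D_j$ of terms of $\mathbf s_j$ that are used has mean $nw_j$. Hence $P^j(E_j\cap\{D_j\le N_j\})\ge1/2$. The conditional probability of this event, given the first $N_j$ terms of $\mathbf s_j$, is the same function $\varphi$ under $P$ and $P^j$. Since $N_j\epsilon_j^2\le Cu_j$ and $u_j\ge c$, Lemma 4.1 gives a constant $A'$ such that
$$P(E_j)\ge\frac1{16\,\mathcal E_k(A'u_j)}\qquad\text{for all }j\in J'. \tag{8}$$

*Step 4: summation.* Group the indices $j\in J'$ by the interval $[2^ir_n,2^{i+1}r_n)$ that contains $\tau_j$. Let $J''$ contain the largest index of each group. Summing a geometric series gives
$$\sum_{j\in J''}\tau_j^2\mathbf 1_{E_j}\le C(\hat T-T(f_0))^2.$$
Taking expectations under $P$ and using (8), we get $\sum_{J''}\tau_j^2/\mathcal E_k(A'u_j)\le Cr_n^2$.

If $i$ lies in the group of $j\in J''$, then $4u_i\ge2^{j-i}u_j$, and so
$$\frac{\tau_i^2}{\mathcal E_k(4A'u_i)}\le\frac{4\cdot2^{i-j}\tau_j^2}{\mathcal E_k(A'u_j)}.$$
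Finally, each term of (3) with $j\le j_0$ is at most $1/(nh_j^q)\le Cr_n^2$. This proves (3). ∎

### 4.3 A least favourable pair

Let $t,h,d$ be as at the end of Section 3. Let $\Sigma$ denote $\Sigma_1$ or the class of Theorem 3.3, and fix $\eta\in(0,1)$.

Choose $g\in C_c^\infty\cap c_1\mathcal G$, with $c_1<1$, such that
$$\int g=0,\qquad\|g\|_2<1,\qquad\partial^ag(0)\ge(1-\eta)\omega.$$
To obtain $g$, take a nearly extremal function, subtract a multiple of $R^{-m}\chi(\cdot/R)$ with $\chi$ a smooth bump and $R$ large, and multiply by a constant slightly below one.

For small $h$, the increments of $g^{(s)}$ over a distance $u$ are at most $\Delta(hu)/\Delta(h)$. On a compact range of $u>0$ this follows from uniform convergence to $u^\gamma$. It extends to small $u$ by concavity, since the increments are $O(u)$ and $\gamma<1$. It extends to large $u$ by monotonicity, since $g$ has compact support.

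Let $f_0$ be a p.d.f. equal to a constant $M'<M$ on $U$. It belongs to every class. Then
$$f_\pm=f_0\pm h^\alpha B_\Sigma(h)\,g((\cdot-x)/h)\in\Sigma,\qquad T(f_\pm)-T(f_0)=\pm d',$$
where $d'\ge(1-\eta)d$.

Let $X$ have p.d.f. $f_0$. Let $\zeta$ be the unbiased random rounding of $g((X-x)/h)$ to a fixed fine grid containing zero. Its non-zero values $z_1,\dots,z_D$ have probabilities $w_1,\dots,w_D$, which are fixed multiples of $h^m$, and $\mathsf E\zeta=0$.

Put $\epsilon=h^\alpha B_\Sigma(h)/M'$, so that $\epsilon\to0$. Multiplying the law of $(X,\zeta)$ by $1\pm\epsilon\zeta$ gives $X$ the p.d.f. $f_\pm$ and leaves the law of $X$ given $\zeta$ unchanged. If the grid is fine enough and $M'$ is close to $M$, then
$$\mu:=\epsilon\sqrt{n\mathsf E\zeta^2}=c_2t\qquad\text{with a constant }c_2<1. \tag{9}$$

For $n$ labels, let $N_i$ be the number equal to $z_i$, and put $Y_i=(N_i-nw_i)/\sqrt{nw_i}$. For $|u|\le\mu$, let $P_u$ be the law of $Y\in\mathbb R^D$ when the labels are independent and their law is multiplied by $1+(u/\mu)\epsilon\zeta$. Its mean is $uv$ for a fixed unit vector $v$, and its covariance tends to the identity. By (7), for fixed $u$ all its moments tend to those of $Z+uv$, where $Z$ is standard normal. The finite lattice of values of $Y$ becomes dense in $\mathbb R^D$. Admissibility now refers to this lattice.

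Any law on the lattice defines a sample: arrange the labels in uniformly random order, and draw the $X_i$ independently given their labels. The conditional probability of given labels at $k$ given positions is a polynomial in $Y$ of degree at most $k$. Consequently, a law with the moments of $P_0$ or $P_{\pm\mu}$ up to order $k$ defines a sample in $\mathcal P_k(f_0)$ or $\mathcal P_k(f_\pm)$, respectively.

### 4.4 The lower bound in Theorem 3.2

Suppose that probabilities $Q_\pm\le(1-\eta)^{-2}P_{\pm\mu}$ and a number $p>0$ satisfy
$$\tfrac12(Q_+\pi+Q_-\pi)\le p^{-1}P_0\pi\qquad\text{for all admissible }\pi. \tag{10}$$
By (F), some sample in $\mathcal P_k(f_0)$ dominates $p$ times the sample defined by $(Q_++Q_-)/2$. Apply Minkowski's inequality under this mixture to $d'\le|\hat T-T(f_0)|+|\hat T-T(f_\pm)|$. This gives
$$R_k^{1/2}(\hat T,\Sigma_1)\ge(1-\eta)\Big(d'-p^{-1/2}R_k^{1/2}(\hat T,\Sigma_0)\Big).$$
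In view of (6), and since $\eta$ is arbitrary, it is enough to prove (10) with
$$p^{-1}\le(1+o(1))\,t^{2l}/l!\quad(k\text{ fixed}),\qquad p^{-1}=o\big(e^{I_{2l}(t)}\big)\quad(k\to\infty). \tag{11}$$

*Fixed $k$.* Take $Q_\pm=P_{\pm\mu}$. Let $\pi_n$ be admissible, with coefficient vector of norm one. Along a subsequence, $\pi_n\to\pi\ne0$, and $\pi\ge0$ on $\mathbb R^D$. Thus $P_0\pi_n\to\mathsf E\pi(Z)>0$.

The polynomial $\pi^*(u)=\mathsf E(\pi(Z)\mid\langle Z,v\rangle=u)$ is non-negative. So it has degree at most $2l$ and is a sum of two squares. Let $\beta$ be its coefficient of $u^{2l}$. Expanding the two squared polynomials in Hermite polynomials gives $\mathsf E\pi(Z)\ge l!\,\beta$.

The functions $u\mapsto P_u\pi_n$ are polynomials of degree at most $k$. They converge pointwise, hence coefficientwise, to $\mathsf E\pi^*(\langle Z,v\rangle+u)$. Since $\mu\to\infty$ and the odd powers cancel,
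$$\tfrac12(P_\mu\pi_n+P_{-\mu}\pi_n)=(\beta+o(1))\mu^{2l}.$$
The sequence $\pi_n$ was arbitrary and $\mu\le t$, so (11) follows.

*Growing $k$.* Let $Q_\pm$ be $P_{\pm\mu}$ conditioned on $G_\pm=\{\|Y\mp\mu v\|\le C_1\}$. The constant $C_1$ is chosen so that these events have probability at least $(1-\eta)^2$.

If $k\ge t^2$, then $I_{2l}(t)=t^2/2$. On $G_\pm$ the logarithm of $dP_{\pm\mu}/dP_0$ is
$$\sum_iN_i\ln(1\pm\epsilon z_i)=(1+o(1))\mu^2/2.$$
So (11) follows from (9).

Let $k<t^2$, so that $k=O(\ln n)$ by (7). We use a weighted polynomial inequality of the type studied by Mhaskar and Saff (1984). If $\pi$ has degree at most $k$ and
$$W=\max_{\|y\|^2\le2k}|\pi(y)|e^{-\|y\|^2/2},$$
then
$$|\pi(y)|\le We^{I_k(\|y\|)},\qquad y\in\mathbb R^D. \tag{12}$$
Indeed, for a unit vector $y_1$ the function
$$w^{-k}\,\pi\big(\sqrt{k/2}\,(w+w^{-1})y_1\big)\exp\{-k(1+w^{-2})/2\}$$
is analytic for $|w|\ge1$, including infinity, and has modulus at most $W$ for $|w|=1$. The maximum principle at $w=e^z$, together with (2), gives (12).

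We also use the inequality of Kellogg (1928): on a ball of radius $R$, we have $\|\nabla\pi\|\le k^2R^{-1}\max|\pi|$.

Let $\pi$ be admissible and let $W$ be attained at $y^*$. By (12), $|\pi|\le e^2|\pi(y^*)|$ within distance $(2k)^{-1/2}$ of $y^*$. Kellogg's inequality gives $|\pi|\ge|\pi(y^*)|/2$ within distance $k^{-3}$ of $y^*$. By Stirling's formula and (7),
$$P_0(Y=y)\asymp e^{-\|y\|^2/2}\prod_i(nw_i)^{-1/2}$$
uniformly over lattice points with $\|y\|^2=O(\ln n)$. The mesh of the lattice is $O(n^{-c})$. Summing over the small ball, we obtain $W\le Ck^{3D}P_0\pi$.

Put $\bar\mu=\mu+C_1$, and take $y\in G_+$, $y'\in G_-$. Apply (12), with $2l$ in place of $k$, to the even polynomial $\pi(y)+\pi(-y)$. Bound $\pi(y')-\pi(-y)$ by Kellogg's inequality on the ball of radius $\bar\mu$. This gives
$$\pi(y)+\pi(y')\le2We^{I_{2l}(\bar\mu)}+2C_1k^2\bar\mu^{-1}We^{I_k(\bar\mu)}\le Ck^2We^{I_{2l}(\bar\mu)},$$
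because $I_k(\bar\mu)-I_{2l}(\bar\mu)\le\ln(2\bar\mu)$ by (1). Thus (10) holds with $p^{-1}=Ck^{3D+2}e^{I_{2l}(\bar\mu)}$. By (2) and (9), $I_{2l}(t)-I_{2l}(\bar\mu)\ge ck$. This proves (11). ∎

### 4.5 The lower bound in Theorem 3.3

Now $\mu$ is fixed. Choose $\lambda\in(0,1)$ with $\lambda^2>\mu^2/(1+\mu^2)$, and consider the signed measures
$$S_\pm=\tfrac12(P_\mu+P_{-\mu})\pm\tfrac1{2\lambda}(P_\mu-P_{-\mu}).$$
All their moments converge. Up to order two, the limits are the moments of a normal law with mean $\pm\mu v/\lambda$ and positive definite covariance $\mathrm{Id}-(\lambda^{-2}-1)\mu^2vv^\top$.

For large $n$, the measures $S_\pm$ are non-negative on admissible polynomials. Otherwise, normalized counterexamples would have a non-zero limit $\pi\ge0$ with non-positive limiting integral. But $\pi$ has degree at most three, hence at most two, so its limiting integral is positive.

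By (F), there are probabilities $Q_\pm$ with the moments of $S_\pm$ up to order $k$. The mixtures
$$\tfrac{1+\lambda}2Q_\pm+\tfrac{1-\lambda}2Q_\mp$$
have the moments of $P_{\pm\mu}$, so they define samples in $\mathcal P_k(f_\pm)$. Give $f_+$ and $f_-$ equal prior weights. Even if the component $Q_+$ or $Q_-$ is revealed, the posterior weights are $(1\pm\lambda)/2$. The Bayes risk is therefore at least $(1-\lambda^2)d'^2$. Let $\lambda^2$ decrease to $\mu^2/(1+\mu^2)$, use $\mu\le t$, and let $\eta\to0$. ∎

### 4.6 Proof of Proposition 3.1

Only the lower bounds need proof. Fix $\eta\in(0,1)$ and a long vector $y_0$. Transform each observation $X$ independently, as follows.

If $X\in U$, keep it with probability $1-\eta$. Otherwise replace it by a uniform point of the two unit balls centred at $-\eta^{-1}(1-\eta)X\pm y_0$. If $X\notin U$, replace it by a uniform point of the unit balls centred at $\pm y_0$. For $y_0$ long enough, all these balls miss $U$.

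Given the original sample, the new observations are independent and centred. So they form a $k$-wise independent martingale difference. Their p.d.f. equals $(1-\eta)f$ on $U$ and belongs to every class that contains $f$.

Apply $\hat T/(1-\eta)$ to the new sample and average over the randomization. On every class, the unrestricted risk of this estimator is at most $(1-\eta)^{-2}$ times the restricted risk of $\hat T$. With $\eta=1/n$, this factor affects none of the preceding bounds.

For stationarity, start from a transformed sample of size $2n$. Concatenate independent copies of it and apply a uniform random shift. The result is a stationary, $k$-wise independent martingale difference. With probability more than $1/2$, its first $n$ terms lie in one block. Averaging the estimator over the $n+1$ windows of a block therefore costs at most a further factor of two in the risk. Replacing $n$ by $2n$ in (3) changes only $A$. ∎

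## 5. CONSTRUCTION OF OPTIMAL ESTIMATORS

For a bounded, compactly supported kernel $K$ put
$$\hat T_{K,h}=\frac1{nh^{m+\alpha}}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big).$$
Its moments up to order $k$ are the same as for an independent sample. For a sum $S$ of independent centred terms bounded by $\beta$, with $\operatorname{Var}S\le1$, Bernstein's inequality gives
$$\mathsf P(|S|\ge y)\le2e^{-y^2/(2+\beta y)},\qquad(\mathsf E|S|^p)^{1/p}\le C(\sqrt p+\beta p). \tag{13}$$
If $z'$ is the point of an interval $\mathcal I$ nearest to $z$, then for every real $T$
$$|z'-T|\le|z-T|\vee\operatorname{dist}(T,\mathcal I). \tag{14}$$

### 5.1 Sufficiency of condition (3)

Each term of (3) is at most $A\tau_j^2$. Since $\mathcal E_k(u)\le e^u-1$, this gives $Au_j\ge1/(2A)$. In particular, $J$ is finite.

Let $K$ be supported in the open unit ball and satisfy $\int K\pi=\partial^a\pi(0)$ for all polynomials of degree at most $\alpha+\nu^*$. Put $\hat T_j=\hat T_{K,h_j}$ and $\xi_j=\hat T_j-\mathsf E\hat T_j$. By Taylor's formula, the bias of $\hat T_j$ on $\Sigma$ is at most $CB_\Sigma(h_j)$.

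Define $\hat T$ by starting from zero and projecting successively, in increasing order of $j\in J$, onto the intervals
$$[\hat T_j-\lambda\tau_j,\ \hat T_j+\lambda\tau_j].$$
The constant $\lambda$ is chosen below.

Let $f\in\Sigma$ and $j=j(\Sigma)$. After step $j$ the error is at most $|\hat T_j-T(f)|+\lambda\tau_j$. At this and all later steps the bias is at most $C\rho_n(\Sigma)$. Hence, by (14),
$$(\hat T-T(f))^2\le C\rho_n^2(\Sigma)+C\sum_{j\in J}(|\xi_j|-\lambda\tau_j)_+^2. \tag{15}$$

Fix $j\in J$ and put $u=Au_j$. Let $i$ maximize $(2u)^i/i!$ over $1\le i\le l$. Then $\mathcal E_k(u)\le(2u)^i/i!$ and
$$i\le1\vee2u\le2Au\le nh_j^m,$$
since $\tau_j\to0$ uniformly. By (13), $\mathsf E\xi_j^{2i}\le(C_2i/(nh_j^q))^i$. Take $\lambda^2=2eC_2A$. Then
$$\mathsf E(|\xi_j|-\lambda\tau_j)_+^2\le(\lambda\tau_j)^{2-2i}\,\mathsf E\xi_j^{2i}\le\lambda^2\tau_j^2\Big(\frac i{2eu}\Big)^i\le\frac{\lambda^2\tau_j^2}{\mathcal E_k(u)}.$$
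By (3) and (15), $R_k(\hat T,\Sigma)\le C\rho_n^2(\Sigma)$. Theorem 3.1 is proved. ∎

### 5.2 Optimal kernels

**Lemma 5.1.** Let $\Sigma$ be regular and $\eta>0$. There are $\theta'\in(0,\theta)$ and a bounded, compactly supported $K$ with the following properties.

1°. $\int K\pi=\partial^a\pi(0)$ for all polynomials of degree at most $s$, and $\|K\|_2=\theta'\omega$.

2°. For small $h$, the bias of $\hat T_{K,h}$ on $\Sigma$ is at most $(1-\theta+\eta)\omega B_\Sigma(h)$.

*Proof.* Let $\omega_R$ be the supremum of $\partial^ag(0)$ over $g\in\mathcal G$ with $\int_{\|y\|\le R}g^2\le1$. We first show that $\limsup_{R\to\infty}\omega_R\le\omega$.

On each unit ball, $g$ differs from its Taylor polynomial by $O(1)$. Equivalence of norms on polynomials therefore bounds all derivatives of order at most $s$ by a constant on $\|y\|\le R-1$. In particular, $\omega<\infty$.

Multiply $g$ by $\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, equals one near zero and vanishes for $\|y\|\ge1/2$. If $\gamma>0$, Leibniz' formula shows that the product lies in $(1+CR^{-\gamma})\mathcal G$. If $\gamma=0$, the range of each $g^{(s)}$ lies in an interval of length one. This interval is within $o(1)$ of zero, because the average of $g^{(s)}$ with weight $\chi(\cdot/R)$ tends to zero by integration by parts. So the product lies in $(1+o(1))\mathcal G$ in this case too. Mollifying it proves the claim.

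On the linear span of $\mathcal G$, the number $|\partial^ag(0)|$ is at most $\omega_R$ times the maximum of two seminorms: the gauge of $\mathcal G$ and the $L_2$ norm on the ball of radius $R$. The Hahn–Banach theorem gives $K\in L_2$, supported in that ball, with
$$\mathsf b(K)+\|K\|_2\le\omega_R,\qquad\mathsf b(K):=\sup_{g\in\mathcal G}\Big|\int Kg-\partial^ag(0)\Big|.$$
Finiteness of $\mathsf b(K)$ implies the identity for polynomials. Approximating $K$ in $L_2$ by bounded functions on the ball with the same moments up to order $s$ changes both terms arbitrarily little.

The inequality of arithmetic and geometric means gives
$$\Big(\frac{\mathsf b(K)}{1-\theta}\Big)^{1-\theta}\Big(\frac{\|K\|_2}\theta\Big)^\theta\le\mathsf b(K)+\|K\|_2.$$
The left side is invariant under the dilations $K\mapsto c^{-m-\alpha}K(\cdot/c)$. Choose the dilation for which $\|K\|_2=\theta'\omega$. If $R$ is large and $\theta'$ is close to $\theta$, then $\mathsf b(K)<(1-\theta+\eta)\omega$.

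Finally, take any sequences $h\to0$ and $f_h\in\Sigma$. Let $g_h$ be $f_h(x+h\,\cdot)/(h^\alpha B_\Sigma(h))$ minus its Taylor polynomial of degree $s$ at zero. The bias equals $B_\Sigma(h)(\int Kg_h-\partial^ag_h(0))$, and $g_h^{(s)}$ has modulus $\Delta(hu)/\Delta(h)\to u^\gamma$. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^{s-1}$, and the mollifications of the limit lie in $\mathcal G$. Since $\alpha\le s-1$, the limiting normalized bias is at most $\mathsf b(K)$ in absolute value. ∎

### 5.3 Estimators with the exact constants

Take $t,h,d$ from Section 3 and $K$ from Lemma 5.1, applied to $\Sigma_1$ or to the class of Theorem 3.3. The estimator $\tilde T=\hat T_{K,h}$ has bias at most $(1-\theta+\eta)d$ on that class. On every class its standard deviation is at most
$$\sigma=\delta_nh^{-q/2}\|K\|_2=\theta'd/t.$$

In Theorem 3.3 its risk is at most $((1-\theta+\eta)^2+\theta(1-\theta))d^2$. Letting $\eta\to0$ completes the proof of that theorem.

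For Theorem 3.2, let the pilot estimator $\tilde T_0$ be the kernel estimator just constructed for $\Sigma_0$. Its risk on $\Sigma_0$ is $O(\Omega_0^2(\delta_n))=o(r_n^2)$. Define $\hat T$ as the projection of $\tilde T_0$ onto
$$[\tilde T-\tau,\ \tilde T+\tau],\qquad\tau=(\theta-\vartheta+\eta)d.$$
Since $|\hat T-\tilde T|\le\tau$ and $\sigma=o(d)$,
$$R_k^{1/2}(\hat T,\Sigma_1)\le(1-\vartheta+2\eta+o(1))d.$$

It remains to check the constraint on $\Sigma_0$. Let $\nu_0\ge\nu_1$ be the orders of the two classes. If they are equal, the bias of $\tilde T$ on $\Sigma_0$ is $O(B_{\Sigma_0}(h))$. Otherwise it is $O(h^{\nu_1+1})$, because the Taylor polynomials at $x$ are uniformly bounded over $\Sigma_0$. In both cases it is $o(d)$.

Put $S=(\tilde T-\mathsf E\tilde T)/\sigma$. This sum has variance at most one, and by (7) its terms are $O(n^{-c})$. By (14), uniformly over $\Sigma_0$,
$$\mathsf E(\hat T-T(f))^2\le o(r_n^2)+\mathsf EF^2,\qquad F=\big(\sigma|S|-(\theta-\vartheta)d\big)_+. \tag{16}$$
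Below, $H_i$ is the monic Hermite polynomial for the standard normal law.

*Fixed $k$.* The inequality $(y-1+1/l)_+\le y^l/l$, $y\ge0$, gives
$$F\le\vartheta d\,(\theta'/\theta)^l\,|S|^l/t^l.$$
Let $H$ be the monic Hermite polynomial of degree $l$ for the centred normal law with variance $\operatorname{Var}S$. Its coefficients are bounded. If $l=1$, then $H(S)=S$. If $l\ge2$, then $F>0$ implies $|S|\ge t/2\to\infty$, and so $|S|^l=(1+o(1))|H(S)|$.

The cumulants of $S$ of orders $3,\dots,2l$ tend to zero uniformly. Hence $\mathsf EH^2(S)\le l!+o(1)$. By (6),
$$\mathsf EF^2\le(1+o(1))(\theta'/\theta)^{2l}r_n^2.$$
As $\theta'<\theta$, the constraint follows from (16).

*Growing $k$.* Put $i=l\wedge\lceil t^2/4\rceil$ and $y_0=\theta t/\theta'$. Then $i\to\infty$, $i=O(\ln n)$, $y_0>2\sqrt i$ and $I_{2i}(t)=I_{2l}(t)$. The zeros of $H_i$ are symmetric and lie in $(-2\sqrt i,2\sqrt i)$. Therefore $H_i(y)/y$ increases for $y\ge y_0$, and
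$$\mathsf EF^2\le\theta^2d^2\,\mathsf EH_i^2(S)/H_i^2(y_0). \tag{17}$$

Since $2i\le k$, the numerator may be computed for an independent sample. On $\{|S|\le i\}$ we use Cramér's inequality $H_i^2(y)\le2\,i!\,e^{y^2/2}$, see Abramowitz and Stegun (1964), 22.14.17. By (13), $\mathsf P(|S|\ge y)\le3e^{-y^2/2}$ for $y\le i$. So this event contributes at most $Ci^2\,i!$. On its complement $H_i^2(S)\le S^{2i}$, and the Cauchy–Schwarz inequality with (13) bounds the contribution by $(Ci)^ie^{-i^2/4}$. Thus $\mathsf EH_i^2(S)\le Ci^2\,i!$.

For the denominator, the recurrence $H_{j+1}(y)=yH_j(y)-jH_{j-1}(y)$ gives, by induction,
$$H_j(y_0)/H_{j-1}(y_0)\ge\tfrac12\Big(y_0+\sqrt{y_0^2-4j}\Big),\qquad1\le j\le i.$$
Put $\phi(u)=2\operatorname{arccosh}(y_0/(2\sqrt u))$. This function decreases, $\phi(u)-\phi(i)\le\ln(4i/u)$, and $\int_0^i\phi=I_{2i}(y_0)$ by (1). Hence
$$\ln\frac{H_i^2(y_0)}{i!}\ge\sum_{j=1}^i\phi(j)\ge I_{2i}(y_0)-\ln(4ei).$$
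By (2), $I_{2i}(y_0)\ge I_{2l}(t)+2i\ln(\theta/\theta')$. Substituting in (17) and using (6), we get
$$\mathsf EF^2\le Ci^3(\theta'/\theta)^{2i}r_n^2=o(r_n^2).$$
The constraint again follows from (16). Letting $\eta\to0$ completes the proof of Theorem 3.2. ∎

**Remark 5.1.** For $k=2,3$, condition (3) reduces to $1/(nh_{\max J}^q)=O(r_n^2)$. Every attainable family of rates is then attained by one kernel estimator with the non-random bandwidth $h_{\max J}$. By Corollary 3.1, 2°, data-driven procedures improve on these rates from $k=4$ onwards.
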